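\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem*}{Problem}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\lp}{\mathrm{LP}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\head}{\operatorname{head}}
\newcommand{\ins}[1]{\textsf{#1}}

\title{Last Switch Dependent Bandits with Bounded Saturation Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foussoul, Goyal, Papadigenopoulos and Zeevi plan {\em last switch dependent} (LSD) bandits by giving each arm a single {\em recurrent interval}, a cyclic pattern of rests and plays. We ask how many arms need to do anything more complicated when the saturation times are bounded by a constant, while the number $n$ of arms and the number $k$ of plays per round are arbitrary. To come within $\epsilon$ of the optimal payoff per round, summed over all arms, a number of exceptional arms that is independent of $n$ and $k$ suffices. This leads to a polynomial-time algorithm that loses only $\epsilon$ per round, where the earlier algorithm can lose $\Theta(\sqrt k)$. In contrast, exact optimality can require $\Omega(n)$ exceptional arms and a period of $2^{\Omega(n)}$. Exact planning is PSPACE-complete, and an additive error of $n^{-\delta}$ is NP-hard to achieve for every $\delta>0$. The lower bounds hold for monotone payoffs and an absolute bound on the saturation times, already in the special case of {\em recharging} bandits. Earlier hardness results for these models need delays that grow with the input.
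\end{abstract}

\section{Introduction}

In many sequential decision problems, the value of an action depends on how it has recently been used. Restless bandits can express such effects, but planning in them is PSPACE-hard \cite{PT99}. This has motivated narrower models, such as {\em recharging} bandits \cite{KI18,SZZ21,PCS22}, where the payoff of an arm grows with the time since its last play. Planning remains NP-hard in these models. The known reductions encode a hard instance in the arithmetic of the arms' delays, which must therefore grow with the input. Applications often have the opposite shape: there are many items and many slots, but the effect of showing an item wears off after a few rounds.

\paragraph{Last switch dependent bandits.} In the LSD model of Laforgue et al.~\cite{LCCG22}, the payoff of an arm depends on the length of its current streak of plays or of rests. Foussoul et al.~\cite{FGPZ23} study it with $k$ plays per round and monotone payoffs that are constant beyond two {\em saturation times} $\tau^{\min}<0<\tau^{\max}$. They call this problem $k$-MLSD. Their algorithm uses a linear program (LP) to select one recurrent interval per arm, and drops plays when too many arms collide. It achieves a long-run ratio of $(1-\epsilon)(1-\frac{k^k}{e^kk!})$.

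When the saturation times are bounded, there are only constantly many recurrent intervals, and the LP solution can be realized up to a constant loss per round. One might then expect an optimal schedule to be the LP solution with a small repair. We test this expectation.

\begin{problem*}[LSD Bandits with Bounded Saturation Times]
Fix a bound on $\tau^{\max}$ and $|\tau^{\min}|$, and let $n$, $k$ and the payoffs be arbitrary. How many arms of an optimal or near-optimal schedule must depart from a single recurrent interval? Can such a schedule be found efficiently?
\end{problem*}

\paragraph{Summary of contributions.} The expectation is right for every fixed accuracy and wrong for exact optimality.
\begin{enumerate}
\item For every $\epsilon>0$, some schedule loses at most $\epsilon$ per round, has bounded period, and has only a bounded number of exceptional arms (Theorem~\ref{thm:structure}). Neither bound depends on $n$, $k$ or the payoffs.
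\item A loss of $\epsilon$ per round is achievable in polynomial time for fixed $\epsilon$, and in quasi-polynomial time for $\epsilon=1/\mathrm{polylog}(n)$ (Theorem~\ref{thm:alg}). The loss is summed over all arms, whose total payoff per round can be as large as $k$.
\item For some absolute bound on the saturation times, exact planning is PSPACE-complete, and additive error $n^{-\delta}$ is NP-hard. Optimal schedules may need $\Omega(n)$ exceptional arms and period $2^{\Omega(n)}$ (Theorem~\ref{thm:hard}).
\end{enumerate}
The first two results do not use monotonicity, while the third holds for monotone recharging payoffs. To our knowledge, no hardness was known for bounded saturation times. PSPACE-hardness was not known for explicitly tabulated payoffs of any length. Appendix~\ref{apx:related} discusses the closest work.

\subsection{Technical Challenges and Roadmap}

\paragraph{Going below the integrality gap.} An additive error of $\epsilon$ cannot be certified by the LP, whose gap can be a positive constant. The optimum may also be shaped by many arms whose costs of deviating lie on many different scales. In Section~\ref{sec:structure} we use the LP dual to express the gap as a sum of nonnegative costs. After rounding these costs, we show that instances are {\em well-quasi-ordered}. Finitely many template schedules therefore serve all instances.

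\paragraph{Planning without the templates.} That argument does not say what the templates are. In Section~\ref{sec:algorithm} we instead refine an upper and a lower bound on the optimum until they meet. The templates appear only in the proof that this happens after boundedly many refinements.

\paragraph{Computing with short memories.} For hardness, each arm has constantly many states and interacts with the others only through the budget $k$. In Section~\ref{sec:hard} we store one tape symbol in the {\em phase} of each of many arms. Two further arms act as a finite control, by forcing the others to exchange phases. A finite control cannot address a particular arm, so the payoffs do the addressing: by the rearrangement inequality, an optimal schedule must visit the tape cells in order.

Section~\ref{sec:learning} gives consequences for learning. Proofs not given in the main text are in the appendices.

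\section{Problem Definition and Notation}\label{sec:prelim}

There are $n$ arms, and at most $k$ of them are played in each round, where $1\le k<n$. Each arm has a state $\tau\in\mathbb Z\setminus\{0\}$, initially $1$. Playing arm $i$ in state $\tau$ yields $p_i(\tau)\in[0,1]$. A play sends a positive state to $-1$ and a negative state $\tau$ to $\tau-1$. A rest sends a negative state to $1$ and a positive state $\tau$ to $\tau+1$. We write $\opt(T)$ for the largest total payoff in $T$ rounds.

\paragraph{Payoff functions.} Payoffs are rational and are given as tables. Each $p_i$ is constant on $\tau\ge\tau^{\max}$ and on $\tau\le\tau^{\min}$. An instance has {\em memory} $D$ if $\tau^{\max},|\tau^{\min}|\le D$. It is {\em monotone} if every $p_i$ is non-decreasing, and {\em recharging} if in addition $\tau^{\min}=-1$.

\paragraph{The arm graph.} With memory $D$, we may truncate states to $\mathcal S=\{\pm1,\dots,\pm D\}$. The {\em arm graph} has vertex set $\mathcal S$ and edge set $E=\mathcal S\times\{0,1\}$. The edge $(\tau,a)$ leads to the truncated state that follows a rest ($a=0$) or a play ($a=1$). Note that the truncated state of an arm is determined by its last $D$ actions.

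\paragraph{Periodic schedules.} A {\em periodic schedule} of period $P$ gives each arm a closed walk of length $P$ in the arm graph, with at most $k$ plays at each position. Its {\em value} is its average payoff per round. The largest value, $\opt^*$, is a maximum cycle mean in the finite graph of joint states. We run a schedule by treating its states as {\em virtual states}, as in \cite{FGPZ23}, and copying its actions. The true and virtual states agree after $D$ rounds. It follows that
\begin{equation}\label{eq:horizon}
|\opt(T)-T\cdot\opt^*|\le kD\qquad\text{for all }T.
\end{equation}
For one direction, run an optimal periodic schedule from a uniformly random position. For the other, repeat an optimal sequence of $T$ rounds forever.

\section{Schedules with Few Exceptional Arms}\label{sec:structure}

\subsection{Patterns and Reduced Costs}

We call the simple cycles of the arm graph {\em patterns}. They are the $D^2$ recurrent intervals of \cite{FGPZ23} (rest $u$ times, then play $|l|$ times, with $1\le u,|l|\le D$) and two loops (never play, always play). A pattern $C$ has length $|C|\le 2D$. Let $\rho(C)$ be the fraction of its edges that are plays, and let $r_i(C)$ be the average payoff per round of arm $i$ along $C$. Up to rescaling and the two loops, the relaxation of \cite{FGPZ23} is
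\begin{equation}\label{lp}\tag{LP}
\lp^*=\max\Big\{\sum_{i,C}r_i(C)\,y_{iC}\ :\ \sum_{i,C}\rho(C)\,y_{iC}\le k,\quad \sum_C y_{iC}=1\ \ \forall i,\quad y\ge0\Big\}.
\end{equation}
It is convenient to measure what a schedule loses against $\lp^*$.

\begin{definition}[Cost Instance]
A {\em cost instance} consists of an integer $k\ge0$, a price $\lambda\in[0,1]$ and a finite set of arms. Arm $i$ has a {\em home pattern} $C_i$ and a cost function $c_i:E\to[0,2D+1]$ that vanishes on $C_i$. The {\em slack} $\sigma=k-\sum_i\rho(C_i)$ must be nonnegative, and at most $1$ if $\lambda>0$. A round in which the arms traverse edges $e_i$ and make $k'\le k$ plays costs
$$\sum_i c_i(e_i)+\lambda(k-k').$$
We write $\Gamma$ for the least average cost per round of a periodic schedule.
\end{definition}

\begin{lemma}\label{lem:costs}
Given an instance of memory $D$, one can compute in polynomial time a cost instance, with the same arms and the same $k$, such that the following holds. The payoff of any $T$ rounds, from any initial states, is within $2Dn$ of $T\cdot\lp^*$ minus their cost. In particular, $\opt^*=\lp^*-\Gamma$.
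\end{lemma}

A {\em batch} is a set of $|C|$ arms with home pattern $C$ that follow $C$, one from each of its positions. A batch makes exactly $|C|\rho(C)$ plays in every round, at no cost. Let $B=2D^3$ and $\Gamma_0=B(2D+3)$.

\begin{lemma}\label{lem:batch}
Every cost instance has $\Gamma\le\Gamma_0$. If $\sigma\ge B$, there is a schedule of cost zero in which every arm follows its home pattern.
\end{lemma}

\subsection{Finitely Many Templates}

An arm is {\em exceptional} in a periodic schedule if it does not simply repeat its home pattern.

\begin{theorem}\label{thm:structure}
For every $D$ and $\epsilon>0$ there is a number $F=F(D,\epsilon)$ with the following property. Every cost instance has a periodic schedule with average cost at most $\Gamma+\epsilon$, period at most $F$, and at most $F$ exceptional arms. Consequently, every LSD instance of memory $D$ has such a schedule with value at least $\opt^*-\epsilon$.
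\end{theorem}

The idea is that a schedule for one instance can be copied into any larger instance that contains cheaper versions of its arms, provided that the extra arms form batches. Higman's lemma shows that finitely many instances suffice as sources.

\section{Design and Analysis of the Planning Algorithm}\label{sec:algorithm}

\subsection{Description of the Algorithm and Main Result}

Say that two arms have the same {\em type} if they have the same cost function. Instances with few types can be solved exactly, by tracking only how many arms of each type are in each state.

\begin{lemma}\label{lem:census}
For a cost instance with $n$ arms of $\kappa$ types, one can compute $\Gamma$ in time $(n+1)^{O(D\kappa)}$ times a polynomial in the input size. In the same time one obtains a policy, with initial virtual states, whose first $T$ rounds cost at most $T\Gamma$ for every $T$.
\end{lemma}

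\paragraph{The algorithm.} Given $\epsilon\in(0,1)$, compute the cost instance of Lemma~\ref{lem:costs}. Put $\eta=\epsilon/(2\Gamma_0+4)$ and $\theta_j=(2D+1)(1+\eta)^{-j}$. For $r=0,1,2,\dots$, do the following.
\begin{enumerate}
\item Let $\check c_i(e)$ be $c_i(e)$ rounded down to the set $\{0,\theta_0,\dots,\theta_r\}$.
\item Let $\hat c_i(e)=0$ for $e\in C_i$. For $e\notin C_i$, let $\hat c_i(e)$ be $c_i(e)$ rounded up to the set $\{\theta_0,\dots,\theta_r\}$.
\item Keeping $k$, $\lambda$ and the home patterns, compute the optimal costs $\check\Gamma_r$ and $\hat\Gamma_r$ of these two instances by Lemma~\ref{lem:census}.
\item If $\hat\Gamma_r-\check\Gamma_r\le\epsilon$, stop and run the policy found for $\hat c$ on virtual states.
\end{enumerate}
The algorithm needs to know neither $F$ nor $T$.

\begin{theorem}\label{thm:alg}
On every instance of memory $D$, monotone or not, and for every $T$, the algorithm collects at least
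$$\opt(T)-\epsilon T-4Dn.$$
For fixed $D$ and $\epsilon$ it runs in polynomial time. For fixed $D$ and arbitrary $\epsilon$, its running time is at most $\exp\big((\epsilon^{-1}\log n)^{O(1)}\big)$ times a polynomial in the input size.
\end{theorem}

\begin{remark}
The algorithm of \cite{FGPZ23} loses $\Theta(\sqrt k)$ per round already for $D=1$. Take $2k$ arms that pay $1$ in positive states and $0$ in negative ones. Then $\opt^*=k$, while that algorithm has $\mathrm{Bin}(2k,\frac12)$ candidate arms in each round. Also, no algorithm can lose only $\epsilon$ against the LP. With $k=1$ and two arms paying $\mathbf 1[\tau\ge1]$ and $\mathbf 1[\tau\ge2]$, we have $\lp^*=5/6$. No four consecutive rounds can all pay, so $\opt^*\le3/4$.
\end{remark}

\subsection{Analysis of the Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Since $\check c\le c\le\hat c$, we have $\check\Gamma_r\le\Gamma\le\hat\Gamma_r$. So $\hat\Gamma_r\le\Gamma+\epsilon$ when the algorithm stops. By Lemmas~\ref{lem:costs} and~\ref{lem:census}, the payoff at the virtual states is at least $T(\opt^*-\epsilon)-2Dn$. Passing to the true states loses at most $kD$, and so does \eqref{eq:horizon}. This proves the guarantee.

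For the running time, let $F=F(D,\eta)$ and apply Theorem~\ref{thm:structure} to the costs $\check c$. We get a schedule of $\check c$-cost at most $\check\Gamma_r+\eta$ with at most $\min\{F,n\}$ exceptional arms. The other arms have zero $\hat c$-cost, and $\hat c\le(1+\eta)\check c+\theta_r$ everywhere. Using $\check\Gamma_r\le\Gamma_0$, we obtain
$$\hat\Gamma_r\le(1+\eta)(\check\Gamma_r+\eta)+\min\{F,n\}\,\theta_r\le\check\Gamma_r+\frac\epsilon2+\min\{F,n\}\,\theta_r.$$
For fixed $D$, the algorithm therefore stops at some $r=O\big(\epsilon^{-1}\log(2\min\{F,n\}/\epsilon)\big)$. Both rounded instances have at most $(r+2)^{4D}$ types, so Lemma~\ref{lem:census} gives both time bounds.
\end{proof}

\section{Hardness of Exact Planning}\label{sec:hard}

\begin{theorem}\label{thm:hard}
There is an absolute constant $D$ such that the following hold for recharging instances of memory $D$, even when all payoffs have a common denominator bounded by a polynomial in $n$.
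\begin{enumerate}
\item[(a)] Deciding whether $\opt^*\ge v$, for a given rational $v$, is PSPACE-complete.
\item[(b)] For every $\delta>0$, it is NP-hard to approximate $\opt^*$ within an additive $n^{-\delta}$. In particular, there is no FPTAS unless $\mathrm P=\mathrm{NP}$.
\item[(c)] There are arbitrarily large instances in which every optimal periodic schedule has period $2^{\Omega(n)}$ and has $\Omega(n)$ arms that do not repeat a single pattern.
\end{enumerate}
\end{theorem}

\begin{remark}
The theorem needs both many plays and many distinct payoff functions. At most $kD$ arms of a periodic schedule are outside state $D$ at any time, so for bounded $k$ and $D$ there are only polynomially many joint states to consider. With boundedly many payoff functions, the proof of Lemma~\ref{lem:census} gives an exact polynomial-time algorithm.
\end{remark}

\subsection{From Computations to Token Machines}

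Let $\mathcal N$ be a nondeterministic finite automaton with initial state $q_0$, over an alphabet $\Xi\times\Sigma\times\Sigma$. Given $x\in\Xi^m$ and $w,w'\in\Sigma^m$, write $w\to w'$ if $\mathcal N$ accepts $(x_1,w_1,w_1')\cdots(x_m,w_m,w_m')$. A {\em chain} is a sequence $w^0\to w^1\to\cdots$. The next lemma is the standard way of making a computation periodic (compare \cite{Orlin81}).

\begin{lemma}\label{lem:chain}
Let $\mathcal L$ be a language in PSPACE (respectively, NP). There are a fixed automaton $\mathcal N$ and a polynomial-time map $y\mapsto x\in\Xi^m$, with $m\ge|y|$, such that the following hold with $R=2^m$ (respectively, $R=m$).
\begin{enumerate}
\item[(a)] If $y\in\mathcal L$, there is an infinite chain.
\item[(b)] If $y\notin\mathcal L$, there is no chain with $2R$ steps.
\item[(c)] Equal words in a chain are a multiple of $R$ steps apart.
\end{enumerate}
\end{lemma}

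\paragraph{Instructions.} We simulate chains with tokens $1,\dots,m$ and three {\em piles} $\ins{todo}_s$, $\ins{seen}_s$, $\ins{done}_s$ for each $s\in\Sigma$. Put
$$N_0=\frac{m(m+1)}2,\qquad K=mN_0,\qquad \beta=\sum_{j=1}^m j(K+j).$$
The table below lists the instructions. There is one \ins{write} for each transition of $\mathcal N$ from a state $q$ to a state $q'$ on a letter $(\xi,s,s')$. All bonuses are integers of absolute value at most $\beta$.

\begin{center}\small
\begin{tabular}{llll}
\hline
Instruction & Move & Bonus of token $i$ & May be followed by\\
\hline
$\ins{count}(q,s)$ & $\ins{todo}_s\to\ins{seen}_s$ & $K+i$ & $\ins{count}(q,\cdot)$, $\ins{write}(q,\dots)$\\
$\ins{write}(q,\xi,s,s',q')$ & $\ins{seen}_s\to\ins{done}_{s'}$ & $-\mathbf 1[x_i\ne\xi]$ & $\ins{back}(q',\cdot)$, $\ins{count}(q',\cdot)$;\\
 & & & if $q'$ accepts, also $\ins{reset}(\cdot)$, $\ins{end}(\cdot)$\\
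$\ins{back}(q,s)$ & $\ins{seen}_s\to\ins{todo}_s$ & $0$ & $\ins{back}(q,\cdot)$, $\ins{count}(q,\cdot)$\\
$\ins{reset}(s)$ & $\ins{done}_s\to\ins{todo}_s$ & $0$ & $\ins{reset}(\cdot)$, $\ins{end}(\cdot)$\\
$\ins{end}(s)$ & $\ins{done}_s\to\ins{todo}_s$ & $-\beta$ & $\ins{count}(q_0,\cdot)$\\
\hline
\end{tabular}
\end{center}

\paragraph{The board.} Replace each instruction by its own directed path of three arcs, from its source pile to its target pile. The resulting digraph $(V,\mathcal E)$ is the {\em board}. Its underlying undirected graph has no cycle shorter than six. Let $\beta_i(e)$ be the bonus in the table if $e$ is the first arc of an instruction, and zero otherwise.

Let $\Pi$ contain the pairs $(e,e')$ of consecutive arcs of an instruction. Let it also contain each pair formed by the last arc of an instruction and the first arc of an instruction that may follow it. Every pair in $\Pi$ has $e\ne e'$. The board and $\Pi$ depend only on $\mathcal N$, and not on $x$ or $m$.

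\begin{definition}[Executions and Sweeps]
An {\em execution} is a sequence of steps $(e_j,i_j)\in\mathcal E\times[m]$ with $(e_j,e_{j+1})\in\Pi$, such that, from some initial placement of the tokens on $V$, step $j$ finds token $i_j$ at the tail of $e_j$ and moves it to the head. Its {\em bonus} is $\sum_j\beta_{i_j}(e_j)$. A {\em sweep} runs from just after the last step of one \ins{end} through the last step of the next. A sweep is {\em honest} if its bonus is zero.
\end{definition}

\begin{lemma}\label{lem:sweeps}
Let $L=24m^2$.
\begin{enumerate}
\item[(a)] Every finite execution consists of consecutive sweeps, preceded and followed by at most $L$ steps. Each sweep has at most $L$ steps.
\item[(b)] Every sweep has bonus at most zero. At the start and at the end of an honest sweep all tokens are on piles, and their subscripts spell words $w$ and $w'$ with $w\to w'$. These words are determined by the steps of the sweep.
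\item[(c)] If there is an infinite chain, there is an infinite execution made of honest sweeps.
\end{enumerate}
\end{lemma}

\subsection{From Token Machines to Bandits}

Number the vertices $\nu=1,\dots,|V|$ and put
$$\pos(\nu)=5^\nu,\qquad \Delta=5^{|V|},\qquad M=4\Delta,\qquad d(e)=\pos(\head e)-\pos(\tail e).$$
Thus $0<|d(e)|<\Delta$.

\begin{lemma}\label{lem:sidon}
The $2|\mathcal E|$ numbers $\pm d(e)$ are distinct. Moreover, suppose that $\alpha'd(f')-\alpha d(f)=d(e')-d(e)$ for arcs $e\ne e'$, arcs $f,f'$ and signs $\alpha,\alpha'$. Then either $\alpha=\alpha'=1$ and $(f,f')=(e,e')$, or $\alpha=\alpha'=-1$ and $(f,f')=(e',e)$.
\end{lemma}

\paragraph{Arms.} Let $k=m$ and $n=kM+2$. There are $kM$ {\em regular} arms, namely $m$ {\em tokens} and $m(M-1)$ {\em fillers}. There are also two {\em probes}, $\mathsf a$ and $\mathsf b$. The {\em age} of an arm in (untruncated) state $\tau$ is $\tau+1$ if $\tau>0$, and $1$ otherwise. After the first play of an arm, its age is the time since its latest play.

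Fix a bijection $\ell:\Pi\to\{1,\dots,|\Pi|\}$. The {\em legal} ages are as follows:
\begin{align*}
\text{tokens:}\quad& M,\ \text{ and }\ 2M+d(e)\ \text{ for } e\in\mathcal E;\\
\text{fillers:}\quad& M,\ \text{ and }\ 2M-d(e)\ \text{ for } e\in\mathcal E;\\
\text{probe }\mathsf a:\quad& 4M\ell(e,e')+\pos(\tail e')-\pos(\tail e)\ \text{ for }(e,e')\in\Pi;\\
\text{probe }\mathsf b:\quad& 4M\ell(e,e')+\pos(\head e')-\pos(\head e)\ \text{ for }(e,e')\in\Pi.
\end{align*}
All of them are less than $D=4M(|\Pi|+1)$, which depends only on $\mathcal N$. The legal ages of the probes exceed $3M$.

\paragraph{Payoffs.} Put $W=2L\beta+7Dk\beta+10$ and $Z=2W(D+1)$. Both are polynomial in $m$. Let $\psi_i(g)=\beta_i(e)$ if $i$ is a token and $g=2M+d(e)$. Let $\psi_i(g)=0$ at all other legal ages, and $\psi_i(g)=-W$ at illegal ages. Playing arm $i$ at age $g$ pays
$$\frac{W+2W\min\{g,D\}+\psi_i(g)}{Z}.$$
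Since $|\psi_i|\le W$, this lies in $[0,1]$ and is non-decreasing in $g$. It is constant for $g\ge D$. We have thus defined a recharging instance of memory $D$.

Let $A_t$ be the set of arms played in round $t$, and let $g_i(t)$ be the age of arm $i$. Define the {\em excess} of the round as
$$X(t)=\sum_{i\in A_t}\psi_i(g_i(t))-W(k-|A_t|)-2W\,\big|\{i\notin A_t:g_i(t)\ge D\}\big|.$$
Call a round {\em clean} if exactly $k$ arms are played, all at legal ages, and every arm has age less than $D$. Every other round has $X(t)\le k\beta-W$.

\begin{lemma}\label{lem:excess}
Let $v=\frac{k+2n}{2(D+1)}$. The payoff of any schedule in $T$ rounds is within $n$ of $Tv+\frac1Z\sum_{t\le T}X(t)$.
\end{lemma}

\subsection{Analysis of the Reduction}

In the intended schedule, $k$ regular arms are played in each residue class modulo $M$, and the class of a token is the position of its vertex. When the probes are played at rounds $a$ and $b$, they displace two regular arms. Neither displaced arm can return to its own class, because age $2M$ is illegal. So they exchange classes, and $b-a$ determines which of them is a token.

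\begin{lemma}\label{lem:complete}
If there is an infinite execution made of honest sweeps, then $\opt^*\ge v$.
\end{lemma}

The main step is the converse: apart from a reversal of time, clean rounds permit nothing else.

\begin{lemma}\label{lem:decode}
For every schedule and every interval $J$ of clean rounds, there is an execution with at least $|J|/D-6$ steps whose bonus is at least $\sum_{t\in J}X(t)-6Dk\beta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Consider any schedule of $T$ rounds, and let $f$ be the number of rounds that are not clean. Apply Lemma~\ref{lem:decode} to each of the at most $f+1$ maximal clean intervals. Let $Y$ be the total number of dishonest sweeps in the resulting executions. Each dishonest sweep has bonus at most $-1$, so Lemma~\ref{lem:sweeps} gives
\begin{equation}\label{eq:sound}
\sum_{t\le T}X(t)\le(f+1)(2L\beta+6Dk\beta)-Y+f(k\beta-W)\le W-Y-10f.
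\end{equation}
In particular, $\opt^*\le v$. If $y\in\mathcal L$, then $\opt^*=v$ by Lemmas~\ref{lem:chain}, \ref{lem:sweeps}(c) and~\ref{lem:complete}.

Suppose that $y\notin\mathcal L$. Consecutive honest sweeps form a chain, so any $2R$ consecutive sweeps include a dishonest one. The execution of an interval $J$ has at least $|J|/(DL)-8$ sweeps, and hence at least $|J|/(2DLR)-9$ dishonest ones. Summing over the intervals gives $Y\ge T/(2DLR)-10f-9$. By \eqref{eq:sound} and Lemma~\ref{lem:excess},
\begin{equation}\label{eq:gap}
\opt^*\le v-\frac1{2ZDLR}.
\end{equation}

(a) Taking $\mathcal L$ to be PSPACE-complete proves hardness. For membership, guess a closed walk of at most $(2D)^n$ joint states one step at a time, keep its total payoff, and apply Savitch's theorem.

(b) Take $\mathcal L$ to be SAT. Then $R=m$, so the gap in \eqref{eq:gap} is inverse polynomial. Adding arms with zero payoff does not change $\opt^*$, and polynomially many of them make $n^{-\delta}$ less than half the gap. The statement about an FPTAS follows because $\opt^*\le k$.

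(c) Use the instances from (a) with $y\in\mathcal L$, and run an optimal periodic schedule of period $P$. Its total excess is bounded below independently of $T$. By \eqref{eq:sound}, $f$ and $Y$ stay bounded as $T\to\infty$. The executions therefore contain arbitrarily many consecutive honest sweeps.

The proof of Lemma~\ref{lem:decode} reads off one step for each play of probe $\mathsf a$, using only the nearby actions. So the steps repeat with a period of at most $P$, and so do the words of these sweeps. Lemma~\ref{lem:chain}(c) gives $P\ge2^m$. Furthermore, every token crosses several different arcs in an honest sweep, so it is played at several different ages greater than $1$. No single pattern allows this. Finally, $m=(n-2)/M=\Omega(n)$.

The constant in the theorem is the larger of the two values of $D$ used above.
\end{proof}

\section{Consequences for Online Learning}\label{sec:learning}

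Suppose now that the $p_i(\tau)$ are unknown, and that each play reveals an independent sample in $[0,1]$ with the corresponding mean. Assume that $T$ is known. In \cite{FGPZ23}, regret is measured against a fraction of the optimum. With bounded memory we can measure it against $\opt(T)$ itself, up to a term $\epsilon T$ that cannot be removed efficiently.

\begin{corollary}\label{cor:learn}
\begin{enumerate}
\item[(a)] For fixed $D$ and $\epsilon$, there is a polynomial-time learning algorithm whose expected payoff is at least $\opt(T)-\epsilon T-O(nk^2\epsilon^{-2}\log(nT))$.
\item[(b)] Let $D$ be as in Theorem~\ref{thm:hard}, and let $\delta>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time $\mathrm{poly}(n,T)$ has expected payoff at least $\opt(T)-\mathrm{poly}(n)\,T^{1-\delta}$ on all recharging instances of memory $D$. This holds even if the payoffs are known.
\end{enumerate}
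\end{corollary}

\section*{Conclusion and Further Directions}

With bounded saturation times, one pattern per arm is enough for all but constantly many arms at any fixed accuracy. Yet the remaining loss can encode any polynomial-space computation. Three questions remain. (a) Our proof gives no explicit bound on $F(D,\epsilon)$, and hence none on the exponent of the polynomial in Theorem~\ref{thm:alg}. Is $F$ polynomial in $1/\epsilon$ for fixed $D$? (b) The constant in Theorem~\ref{thm:hard} is very large, and we do not know the smallest memory at which hardness begins. (c) Our hard payoffs are not concave. We do not know whether bounded memory remains hard for concave recharging payoffs, or for monotone payoffs with satiation alone ($\tau^{\max}=1$).

\appendix

\section{Background and Related Work}\label{apx:related}

\paragraph{Algorithms.} Kleinberg and Immorlica \cite{KI18} give a PTAS for concave recharging payoffs, which treats a bounded number of arms by enumeration and the others by rounding a relaxation. Without concavity, the guarantees of \cite{SZZ21,PCS22,FGPZ23} are ratios that tend to $1$ as $k$ grows. They allow a loss per round that grows with $k$. Those algorithms run in time polynomial in the saturation times, which ours does not. The block method of \cite{LCCG22} has an additive guarantee for $k=1$, but requires solving an integer program. For heterogeneous restless bandits satisfying an ergodicity condition, Narasimha and Gast \cite{NG25} obtain a loss of $O(1/\sqrt n)$ per arm, that is, $O(\sqrt n)$ in total.

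\paragraph{Hardness.} The hardness results of \cite{BSSS19,CCB20,SZZ21,LCCG22} come from periodic maintenance \cite{BBNS02} or pinwheel scheduling. Kleinberg and Mishra \cite{KM26} prove NP-hardness of pinwheel scheduling and several related problems. Kobayashi, Lin and Swernofsky prove strong NP-completeness at density one (see \cite[Table~1]{FKM26}).

The closest result is that of Fotakis et al.~\cite{FKM26}, who prove that pinwheel scheduling is PSPACE-complete with deadlines in binary. They also store information in the moving phases of jobs, and control it by exact counting. Their deadlines are exponentially large, so their theorem does not apply to tabulated payoffs, and they list the unary case as open. Theorem~\ref{thm:hard} does not settle that case, since it uses many plays and weighted payoffs, but its delays are bounded by a constant. In \cite{PT99}, the arms' transition structures are part of the input, whereas all of our arms share one fixed graph.

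\paragraph{Techniques.} Recurrent intervals, their LP and virtual states are from \cite{FGPZ23}. Potentials obtained from the LP dual are standard for restless bandits \cite{GMS10}, as is round-robin grouping of equal periods in windows scheduling \cite{BL03}. The use of well-quasi-orders to obtain polynomial-time algorithms follows Fellows and Langston \cite{FL88}. Forcing loops to run to completion by one final check on a total is a device from lower bounds for Petri nets; see, for example, \cite{CLLLM19}.

\section{Schedules with Few Exceptional Arms: Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:costs}]
Take a basic optimal solution $y$ of \eqref{lp} and an optimal dual price $\lambda\ge0$. Then
$$\lp^*=\lambda k+\sum_i\gamma_i,\qquad\text{where }\gamma_i=\max_C\big(r_i(C)-\lambda\rho(C)\big).$$
The never-play loop gives $\gamma_i\ge0$. Since $r_i(C)\le\rho(C)\le1$, we have $\gamma_i\le1$, and $\gamma_i=0$ whenever $\lambda\ge1$. As $k\ge1$, optimality forces $\lambda\le1$.

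The LP has $n+1$ constraints, so at most one arm has more than one pattern in its support. Let $C_i$ be a pattern with the least $\rho$ in the support of arm $i$. Then $\sigma\ge0$. By complementary slackness, $C_i$ attains $\gamma_i$. Also, the budget constraint is tight if $\lambda>0$, in which case $\sigma\le1$.

Give the edge $(\tau,a)$ the weight $\mu_i(\tau,a)=a(p_i(\tau)-\lambda)-\gamma_i\in[-2,1]$. No cycle has positive weight, and $C_i$ has weight zero. Let $h_i(\tau)\in[0,2D-1]$ be the largest weight of a possibly empty walk that starts at $\tau$. For an edge $e$ from $\tau$ to $\tau'$, put
$$c_i(e)=h_i(\tau)-h_i(\tau')-\mu_i(e)\in[0,2D+1].$$
These nonnegative numbers sum to zero along $C_i$, so they vanish there. A round with $k'$ plays, in which arm $i$ moves along $e_i$ from $\tau_i$ to $\tau_i'$, pays
$$\sum_i\big(\mu_i(e_i)+\gamma_i\big)+\lambda k'=\lp^*-\Big(\sum_ic_i(e_i)+\lambda(k-k')\Big)+\sum_i\big(h_i(\tau_i)-h_i(\tau_i')\big).$$
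The last sum telescopes over time. Its total is at most $2Dn$ in absolute value, and is zero over a period.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
Form as many batches as possible. Fewer than $2D$ arms are left over for each recurrent interval, and none for the loops, so fewer than $B$ are left over in total. The batches leave between $\sigma$ and $\sigma+B$ plays unused in every round.

If $\sigma\ge B$, then $\lambda=0$ and the leftover arms have room to follow their home patterns, so the cost is zero. Otherwise let them rest forever. Each round then costs at most $B(2D+1)+2B=\Gamma_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
A reflexive, transitive relation $\preceq$ is a {\em well-quasi-order} (wqo) if every infinite sequence has terms $z_i\preceq z_j$ with $i<j$. We use three standard facts \cite{Higman52}.
\begin{itemize}
\item A finite product of wqos is a wqo.
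\item Finite sequences over a wqo form a wqo, where one sequence precedes another if it is termwise below a subsequence of the other. This is Higman's lemma.
\item Every wqo has a finite subset such that each element is above some member of the subset.
\end{itemize}

By Lemma~\ref{lem:batch} we may assume that $\sigma<B$. Put $\eta=\min\{1,\epsilon/(\Gamma_0+2)\}$ and
$$\mathcal G=\{0\}\cup\{(2D+1)(1+\eta)^{-j}:j=0,1,2,\dots\}.$$
Call a cost instance {\em rounded} if $\sigma<B$ and its price and costs all lie in $\mathcal G$. For rounded instances $I$ and $I'$, write $I\preceq I'$ if:
\begin{enumerate}
\item[(i)] $\sigma=\sigma'$ and $\lfloor\Gamma/\eta\rfloor=\lfloor\Gamma'/\eta\rfloor$, and for each pattern $C$ the numbers of arms with home $C$ in $I$ and $I'$ are congruent modulo $|C|$;
\item[(ii)] $\lambda'\le\lambda$;
\item[(iii)] there is an injection $\phi$ from the arms of $I$ to the arms of $I'$ with $C'_{\phi(i)}=C_i$ and $c'_{\phi(i)}\le c_i$ pointwise.
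\end{enumerate}
Condition (i) is an equivalence relation with finitely many classes, because $\sigma\in[0,B)$ is a multiple of $1/(2D)!$ and $\Gamma\le\Gamma_0$. The set $\mathcal G$ is well-ordered by $\ge$, since it has no infinite strictly increasing sequence. So (ii) defines a wqo. For the same reason, single arms form a wqo under the comparison in (iii). By Higman's lemma, (iii) then defines a wqo on instances. Hence $\preceq$ is a wqo.

Choose finitely many rounded instances, the {\em templates}, such that every rounded instance is above one of them. Fix an optimal periodic schedule for each template.

Let $I'$ be rounded, and let $I\preceq I'$ be a template. Let each arm $\phi(i)$ copy the walk of arm $i$ in the schedule of $I$. By (i), the remaining arms of $I'$ split into batches. Since $\sigma=\sigma'$, these batches make exactly $k'-k$ plays per round, where $k$ and $k'$ are the budgets of $I$ and $I'$. So the schedule is feasible, and it leaves as many plays unused in each round as the schedule of $I$ does. By (ii), (iii) and (i), its average cost is at most $\Gamma<\Gamma'+\eta$. Its exceptional arms all lie in the image of $\phi$, and its period divides $(2D)!$ times the period of the template. Both quantities are bounded in terms of $D$ and $\eta$.

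Finally, take any cost instance with $\sigma<B$ and round its price and costs down to $\mathcal G$. This does not increase $\Gamma$, and each original number is at most $1+\eta$ times its rounded value. The schedule above therefore has original cost at most $(1+\eta)(\Gamma+\eta)\le\Gamma+\epsilon$. The statement about LSD instances follows from Lemma~\ref{lem:costs}.
\end{proof}

\section{The Planning Algorithm: Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:census}]
A {\em census} records how many arms of each type are in each state. Form a graph whose vertices are the censuses. An edge specifies how many arms of each type traverse each edge of the arm graph, with at most $k$ plays in total. These numbers determine its endpoints and its cost. The graph has at most $(n+1)^{4D\kappa}$ edges, and we find a cycle of minimum mean cost in it \cite{Karp78}.

Every periodic schedule projects to a closed walk of the same mean cost. Conversely, start from a joint state whose census is on the cycle, and follow the cycle, choosing among interchangeable arms by index. The joint state and the position on the cycle eventually repeat, which gives a periodic schedule of the same mean cost. So the minimum mean is $\Gamma$.

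Start the cycle just after a position where the partial sums of (cost $-\,\Gamma$) are largest. Then the first $T$ rounds cost at most $T\Gamma$, for every $T$.
\end{proof}

\section{Hardness of Exact Planning: Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Take a one-tape Turing machine for $\mathcal L$, nondeterministic in the NP case, which stays in its configuration forever once it accepts. Choose $m\ge|y|$, polynomial in $|y|$, so that the machine uses at most $m$ cells and reaches its decision in fewer than $R$ steps. Write configurations as words in $\Xi^m$ in which exactly one letter carries the head and the state. Let $x$ be the initial configuration.

Put $\Sigma=\Xi\times\{0,1\}$, so that a word has a configuration track and a clock track. The clock holds an element of $\mathbb Z/R\mathbb Z$. It is written in binary in the PSPACE case, and as the position of a single $1$ in the NP case. Declare $w\to w'$ if both words are well formed, the clock advances by one, and the following holds:
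\begin{itemize}
\item if the new clock is nonzero, the configuration advances by one step of the machine;
\item if the new clock is zero, the old configuration is accepting and the new one is $x$.
\end{itemize}
A fixed finite automaton can check these conditions. Repeating an accepting computation proves (a). In a chain of $2R$ steps the clock returns to zero twice, and between those times there is an accepting computation from $x$. This proves (b). The clock proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sweeps}]
If some tokens start at internal vertices of the paths, the three steps of an instruction may move different tokens. Even so, a complete instruction removes one token from its source pile, adds one to its target pile, and leaves the number of tokens at every other vertex unchanged.

(a) Consider consecutive complete instructions, none of which is an \ins{end}. By the table, all the \ins{reset}s come last. Before them no token leaves the \ins{done} piles, so there are at most $m$ \ins{write}s. These separate at most $m+1$ stretches, each a run of \ins{back}s followed by a run of \ins{count}s. A run of \ins{back}s, \ins{count}s or \ins{reset}s drains one family of piles, so it has length at most $m$. The total is at most $m+2m(m+1)+m\le6m^2$ instructions. Allowing one more instruction, complete or not, at each end gives at most $3(6m^2+2)\le L$ steps.

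(b) A sweep has at most $m$ runs of \ins{count}s, each followed by a \ins{write}. During the $j$th run the \ins{done} piles hold at least $j-1$ tokens, so the run has length at most $m-j+1$. Thus there are at most $N_0$ \ins{count}s. If there are fewer, the bonus of the sweep is at most
$$(N_0-1)(K+m)-\beta=N_0K-m-\beta<0.$$

Suppose that there are exactly $N_0$. The first run has length $m$, so all tokens start on \ins{todo} piles. No token is then at an internal vertex between instructions, so each instruction moves a single token. There are $m$ \ins{write}s, and the $j$th run counts exactly the tokens that have not yet been written. If $\pi(j)$ is the $j$th token written, then $\pi$ is a permutation and $\pi(j)$ is counted $j$ times. The \ins{count}s earn $\sum_jj(K+\pi(j))$. By the rearrangement inequality this is at most $\beta$, with equality only if $\pi$ is the identity. The \ins{write}s earn at most zero, and \ins{end} earns $-\beta$.

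So the bonus is at most zero. If it is zero, the $j$th \ins{write} moves token $j$ and has $\xi=x_j$. The subscript of a token changes only when it is written, so this \ins{write} is a transition on the letter $(x_j,w_j,w'_j)$. By the table, the \ins{write}s form an accepting run of $\mathcal N$ from $q_0$. Hence $w\to w'$, and the \ins{write}s determine both words.

(c) Suppose that $w\to w'$ and that each token $j$ is on $\ins{todo}_{w_j}$. Fix an accepting run. For $j=1,\dots,m$, count tokens $j,\dots,m$, write token $j$ using the $j$th transition, and move tokens $j+1,\dots,m$ back. Then reset all tokens but one, and apply \ins{end} to the last. This has bonus zero and leaves each token $j$ on $\ins{todo}_{w'_j}$. Repeat along the chain.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sidon}]
Suppose that $\sum_ez_ed(e)=0$ for integers $z_e$ with $\sum_e|z_e|\le4$. Expand the sum as $\sum_\nu\zeta_\nu5^\nu$, where $|\zeta_\nu|\le4$. The first nonzero $\zeta_\nu$ would have to be divisible by $5$, so all $\zeta_\nu$ vanish. Thus $z$ is a circulation supported on at most four arcs. These arcs form a forest, so $z=0$.

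This proves the first claim. In the second claim, it shows that $\alpha'f'-\alpha f=e'-e$ as formal sums of arcs. Since $e\ne e'$, only the two stated cases are possible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:excess}]
Let $\Phi(t)=\sum_i\min\{g_i(t),D\}\in[0,nD]$. A played arm has age $1$ in the next round, and every other arm ages by one. Therefore
$$\Phi(t+1)-\Phi(t)=n-\sum_{i\in A_t}\min\{g_i(t),D\}-\big|\{i\notin A_t:g_i(t)\ge D\}\big|.$$
It follows that $Z$ times the payoff of round $t$ equals $W(k+2n)+X(t)-2W(\Phi(t+1)-\Phi(t))$. Sum over $t$, and use $W(k+2n)/Z=v$ and $2WnD/Z\le n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Let $(e_j,i_j)_{j\ge1}$ be the execution. Choose $a_1\in[3M,4M)$ with $a_1\equiv\pos(\tail e_1)\pmod M$. Let $a_{j+1}-a_j$ be the legal age of probe $\mathsf a$ associated with $(e_j,e_{j+1})$, and put $b_j=a_j+d(e_j)$. Then $b_{j+1}-b_j$ is legal for probe $\mathsf b$, and
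$$a_j\equiv\pos(\tail e_j),\qquad b_j\equiv\pos(\head e_j)\pmod M.$$
Play the probes at the rounds $a_j$ and $b_j$, respectively.

Assign $k$ regular arms to each residue class modulo $M$, putting each token in the class of the position of its initial vertex. This is possible because $k=m$. A regular arm is played in every round of its current class, with the following exceptions.

At step $j$, token $i_j$ is in the class of $a_j$. The class of $b_j$ therefore has at most $k-1$ tokens, and so it has a filler. After round $a_j-M$, token $i_j$ is next played at $b_j+M$. After round $b_j-M$, the filler is next played at $a_j+M$. The two arms exchange classes. Their ages at these plays are $2M+d(e_j)$ and $2M-d(e_j)$, which are legal. They free exactly the rounds $a_j$ and $b_j$ for the probes.

Different steps do not interfere, since $a_{j+1}-a_j>3M$. So every round has exactly $k$ plays, and every round after $5M$ is clean. The nonzero excesses in those rounds are the bonuses $\beta_{i_j}(e_j)$, in order. Sweeps have bounded length and bonus zero, so $\sum_{t\le T}X(t)$ is bounded independently of $T$. Lemma~\ref{lem:excess} and \eqref{eq:horizon} give $\opt^*\ge v$.
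\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
If $|J|\le6D$, take the empty execution. Otherwise, let $J'$ be $J$ without its first $D$ and last $D$ rounds. All intervals below are sets of integers.

\medskip\noindent{\em Step 1: a counting identity.} Suppose that $t'<t''$ are consecutive plays in $J$ of a regular arm, with $t''-t'\ne M$. We call $[t'+M,t'')$ an {\em absence} of that arm. Its length has the form $M+d(e)$ for a token and $M-d(e)$ for a filler. So the length lies strictly between $3M/4$ and $5M/4$, and is not $M$. If a probe is played at a round $a\in J$, we call $[a,a+M)$ a {\em shadow}.

Fix $t\in J'$. All ages in $J$ are less than $D$, so every arm has consecutive plays $t'\le t<t''$ in $J$. A regular arm is played at most once in $(t-M,t]$, and it is not played there exactly when $t$ lies in one of its absences. These $M$ rounds contain $kM$ plays, and there are $kM$ regular arms. Hence
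\begin{equation}\label{eq:count}
\#\{\text{absences containing }t\}=\#\{\text{shadows containing }t\}\qquad\text{for all }t\in J'.
\end{equation}

\noindent{\em Step 2: clusters.} A {\em cluster} is a maximal interval of $J'$ that is covered by shadows. The shadows that meet a cluster have successive starting points at most $M$ apart, while two plays of the same probe are more than $3M$ apart. So at most two shadows meet a cluster, at most one from each probe. In particular, a cluster has length at most $2M\le D$.

Call a cluster {\em inner} if it contains neither endpoint of $J'$. By \eqref{eq:count}, an inner cluster contains every shadow and every absence that meets it, and these absences have total length $M$ or $2M$. The total cannot be $M$, since one absence has length different from $M$ and two have total length greater than $3M/2$. So an inner cluster consists of a shadow $[a,a+M)$ of probe $\mathsf a$ and a shadow $[b,b+M)$ of probe $\mathsf b$, with $|b-a|\le M$. By the bounds on their lengths, it contains exactly two absences.

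Suppose that $|b-a|<M$. The right side of \eqref{eq:count} then rises at $a$ and $b$ and falls at $a+M$ and $b+M$, with no cancellation. So the two absences have these same endpoints. Neither has length $M$, so they are
\begin{equation}\label{eq:cross}
[a,b+M)\qquad\text{and}\qquad[b,a+M).
\end{equation}
In particular, $b-a=\alpha d(e)$ for a sign $\alpha$ and an arc $e$, which are unique by Lemma~\ref{lem:sidon}.

\medskip\noindent{\em Step 3: the probes follow $\Pi$.} Let $(a_j,b_j)$, for $j=1,\dots,N$, describe the inner clusters in order. Then the $a_j$ are consecutive plays of $\mathsf a$, and the $b_j$ are consecutive plays of $\mathsf b$. Every play of a probe outside the first and last $2D$ rounds of $J$ lies in an inner cluster. So $N\ge|J|/D-5>1$.

The legal ages $a_{j+1}-a_j$ and $b_{j+1}-b_j$ differ by at most $2M$. Legal ages of the probes that come from different pairs in $\Pi$ differ by more than $4M-2\Delta>2M$. So both ages come from the same pair $(e,e')\in\Pi$, and
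$$(b_{j+1}-a_{j+1})-(b_j-a_j)=d(e')-d(e).$$
The right side is nonzero and has absolute value less than $2\Delta$. By Step 2, each bracket on the left is either $\pm M$ or has absolute value less than $\Delta$. If one of them were $\pm M$, the left side would be zero or have absolute value greater than $3\Delta$.

Hence $b_j-a_j=\alpha_jd(e_j)$ for every $j$, and \eqref{eq:cross} holds in every inner cluster. By Lemma~\ref{lem:sidon}, all the $\alpha_j$ equal a common sign $\alpha$. The pair $(e,e')$ above is $(e_j,e_{j+1})$ if $\alpha=1$, and $(e_{j+1},e_j)$ if $\alpha=-1$. In both cases,
$$a_{j+1}-a_j\equiv\alpha\big(\pos(\tail e_{j+1})-\pos(\tail e_j)\big)\pmod M.$$
So there is an integer $\omega$ such that, for all $j$,
$$a_j\equiv\omega+\alpha\pos(\tail e_j),\qquad b_j\equiv\omega+\alpha\pos(\head e_j)\pmod M.$$
Identify each vertex $\nu$ with the residue class of $\omega+\alpha\pos(\nu)$. Different vertices get different classes.

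\medskip\noindent{\em Step 4: the tokens follow the arcs.} The absences in cluster $j$ have lengths $M+d(e_j)$ and $M-d(e_j)$. By Lemma~\ref{lem:sidon}, the first belongs to a token $i_j$ and the second to a filler. Between absences, the plays of a token stay in one residue class. By \eqref{eq:count}, no absence lies between two successive inner clusters.

If $\alpha=1$, the absence of $i_j$ is $[a_j,b_j+M)$, which takes it from the tail of $e_j$ to the head. If $\alpha=-1$, its absence is $[b_j,a_j+M)$, which takes it from the head to the tail. Therefore the steps $(e_j,i_j)$ form an execution, in increasing order of $j$ if $\alpha=1$ and in decreasing order if $\alpha=-1$. Tokens that never move may be placed anywhere.

The play that ends the absence of $i_j$ contributes $\beta_{i_j}(e_j)$ to the excess. Conversely, consider a nonzero contribution at a round $t''$ outside the first $2D+1$ and last $2D$ rounds of $J$. It ends an absence of a token, and $t''-1$ lies in an inner cluster, so it is one of these contributions. All other contributions thus occur within at most $5D$ rounds, and they total at most $5Dk\beta$.
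\end{proof}

\section{Online Learning: Omitted Proofs}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
(a) Split the arms into $\lceil n/k\rceil$ groups of size at most $k$. For each group and each $u\in[D]$, play the group once, rest it for $u$ rounds, and then play it $D+1$ times. This samples every state of every arm. Repeat this $O(k^2\epsilon^{-2}\log(nT))$ times. By Hoeffding's inequality, all empirical means are then within $\epsilon/(4k)$ of the true means, with probability at least $1-1/(kT)$. The exploration loses $O(nk^2\epsilon^{-2}\log(nT))$.

Next, run the algorithm of Theorem~\ref{thm:alg} on the empirical means with accuracy $\epsilon/2$. Its analysis uses neither monotonicity nor the initial states. Replacing empirical means by true means changes the payoff of any schedule by at most $\epsilon/4$ per round. The remaining rounds therefore lose at most $\epsilon T+O(n)$ in expectation.

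(b) Use the instances built from SAT in the proof of Theorem~\ref{thm:hard}(b), and let $\zeta\ge1/\mathrm{poly}(n)$ be the gap in \eqref{eq:gap}. If the formula is unsatisfiable, then by \eqref{eq:horizon} every schedule collects at most $T(v-\zeta)+kD$. If it is satisfiable, the algorithm collects at least $Tv-kD-\mathrm{poly}(n)\,T^{1-\delta}$ in expectation. For a suitable polynomial $T$, this exceeds the first bound by at least $1$. The payoff is at most $kT$, so it exceeds the first bound with probability at least $1/(kT)$. Independent repetition places SAT in RP.
\end{proof}

\end{document}
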